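\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\J{\mathcal{J}}
\def\K{\mathcal{K}}
\def\e{\epsilon}
\def\one{\mathbf{1}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{Tonelli's Partial Regularity Theorem for Combined Fractional\\
Variational Problems: Validity and Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when Tonelli's partial regularity theorem holds for variational
problems with a combined Caputo derivative of order $\alpha\in(0,1)$. The
Lagrangian is smooth and coercive, has a positive definite Hessian in the
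derivative, and satisfies no upper growth condition. The theorem holds if and only
if the unknown is scalar and the derivative is one-sided. In that case, every
minimizer is smooth outside a closed null set. The proof rests on a bound for the
number of times that a solution of a fractional differential inequality can cross
a band. In all other cases, an arbitrary admissible function coincides, outside an
arbitrarily short interval, with a minimizer for a real analytic Lagrangian.
Examples include a unique minimizer that is smooth on no interval.
\end{abstract}

\section{Introduction}

The fractional calculus of variations goes back to the work of Riewe on
nonconservative mechanics \cite{Riewe}. To let a Lagrangian depend on both the past
and the future of a trajectory, Malinowska and Torres \cite{MT} introduced the
combined Caputo derivative, a weighted sum of a left and a right derivative.
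Tavares, Almeida and Torres obtained Euler--Lagrange equations and transversality
conditions for such problems with variable orders \cite{TAT1}, and then with
higher-order derivatives and time delay \cite{TAT2}. These conditions apply to
minimizers that are assumed to be at least of class $C^1$. The direct method,
however, gives minimizers whose fractional derivative is only in $L^p$. To connect
the two theories, one needs to know how regular a minimizer must be.

For ordinary derivatives, the answer is Tonelli's partial regularity theorem
\cite{Tonelli}. If $L(t,x,v)$ is smooth and superlinear in $v$, and $L_{vv}>0$,
then every minimizer is smooth outside a closed set of measure zero. No upper bound
on $L$ is needed, and the result holds for any number of unknowns \cite{CV}. The
exceptional set can be nonempty \cite{BM}, and it can be any closed null set
\cite{Davie}; see also \cite{CKOPW}. The theorem fails for Lagrangians that are
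merely continuous \cite{GP}.

Much less is known for fractional derivatives. Bourdin \cite{Bourdin} proved the
existence of minimizers, and the validity of the Euler--Lagrange equation, when $L$
and its first derivatives satisfy upper bounds that match the coercivity; see also
\cite{BOT}. Partial regularity is known for uniformly elliptic nonlocal systems
\cite{DMN}, which have a different structure. We know of no fractional version of
Tonelli's theorem and of no counterexample. The classical proof modifies the
minimizer on a short interval and leaves the integrand unchanged elsewhere. This is
not possible for a Caputo derivative: as Bourdin and Ferreira point out \cite{BF},
a nontrivial function and its Caputo derivative cannot both be compactly supported.

The purpose of this work is to settle the question for the functional
\begin{equation}
\label{eq:J}
\J(x)=\int_a^b L\bigl(t,x(t),Ax(t)\bigr)\,dt,
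\qquad A=\gamma_1\,{^C_aD_t^\alpha}+\gamma_2\,{^C_tD_b^\alpha},
\qquad x:[a,b]\to\R^d .
\end{equation}
For $d=1$, this is the functional of \cite{TAT2} with a single constant order
$\alpha\in(0,1)$ and terminal time $b$. We prove that \emph{Tonelli's theorem holds
for \eqref{eq:J} if and only if $d=1$ and $\gamma_1\gamma_2=0$}. When it fails,
minimality implies no regularity at all. Any admissible function can be prescribed
as a minimizer outside a short interval, even for a real analytic Lagrangian. It is
known that all functions are locally $s$-harmonic \cite{DSV}, or Caputo-stationary
\cite{Bucur}, up to a small error. The approximating functions in those results are
smooth on the interval considered, whereas our minimizers equal the given function
exactly.

The paper is organized as follows. Section~\ref{sec:FC} collects the tools from
fractional calculus, including a new crossing inequality
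(Theorem~\ref{thm:cross}). Section~\ref{sec:pos} proves partial regularity for
scalar one-sided problems (Theorem~\ref{thm:pos}). Section~\ref{sec:neg} treats all
remaining cases (Theorem~\ref{thm:neg}) and gives the classification
(Theorem~\ref{thm:class}). Examples are given in Section~\ref{sec:ex}, and
Section~\ref{sec:conc} concludes.

\section{Fractional calculus with combined derivatives}
\label{sec:FC}

Throughout, $0<\alpha<1$, $1/\alpha<p<\infty$ and
$\gamma=(\gamma_1,\gamma_2)\in[0,1]^2\setminus\{0\}$. The reflection
$t\mapsto a+b-t$ interchanges $\gamma_1$ and $\gamma_2$ (cf.\ \cite{CT}), so
\emph{we always assume that $\gamma_1>0$}. For standard facts on fractional
operators we refer to \cite{SKM}. Put
$$
c_\alpha=\frac{\alpha}{\Gamma(1-\alpha)},\qquad
\kappa(h)=\frac{c_\alpha\bigl(\gamma_1\one_{\{h>0\}}+\gamma_2\one_{\{h<0\}}\bigr)}{|h|^{1+\alpha}},
\qquad
\|z\|_*=\int_\R\frac{|z(t)|}{(1+|t|)^{1+\alpha}}\,dt .
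$$

\begin{definition}[Combined derivative]
For a function $z$ on $\R$ with $\|z\|_*<\infty$, let
\begin{equation}
\label{eq:A}
Az(t)=\int_\R\bigl(z(t)-z(s)\bigr)\kappa(t-s)\,ds .
\end{equation}
The formula holds pointwise where $z$ is smooth, and it defines a distribution by
duality in general. A function $x\in C([a,b],\R^d)$ is extended by $x(a)$ to the
left and by $x(b)$ to the right. The \emph{admissible class} is
$$
X=\{x\in C([a,b],\R^d):\ Ax\in L^p(a,b)\},
$$
and $X_u$ denotes the set of $x\in X$ with $x(a)=u(a)$ and $x(b)=u(b)$.
\end{definition}

For absolutely continuous $x$, integration by parts shows that \eqref{eq:A} is the
combined Caputo derivative in \eqref{eq:J}. If $\gamma=(1,0)$, then $X$ consists of
the functions $x=x(a)+{_aI_t^\alpha}v$ with $v\in L^p(a,b)$, and $Ax=v$. In that
case, $A$ also acts as the left Riemann--Liouville derivative on functions that are
extended by zero.

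\begin{definition}[Regular Lagrangians and minimizers]
A Lagrangian $L\in C^\infty([a,b]\times\R^d\times\R^d)$ is \emph{regular} if
$L_{vv}$ is positive definite everywhere and $L(t,x,v)\ge c|v|^p-C$ for some
$c,C>0$. A function $\bar x\in X$ with $\J(\bar x)<\infty$ is a \emph{minimizer} if
$\J(\bar x)\le\J(x)$ for all $x\in X_{\bar x}$. It is a \emph{local minimizer} if,
for some $\rho>0$, this holds for all $x\in X_{\bar x}$ with
$\|x-\bar x\|_\infty\le\rho$.
\end{definition}

\begin{remark}
\label{rem:exist}
Let $\gamma_2=0$ and let $L$ be regular. Then minimizers exist for all boundary
values, by the direct method. Indeed, affine functions have finite energy,
${_aI_t^\alpha}:L^p\to C$ is compact, and convexity in $v$ gives lower
semicontinuity.
\end{remark}

The first three lemmas are standard, and we include their short proofs.

\begin{lemma}[Comparison]
\label{lem:comp}
Let $z:\R\to\R$ be bounded and continuous, and let $\Omega$ be bounded and open. If
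$Az\le0$ in $\Omega$ and $z\le0$ outside $\Omega$, then $z\le0$.
\end{lemma}

\begin{proof}
Suppose that $m=\max z>0$. The set $\{z\ge m/2\}$ is a compact subset of $\Omega$.
A sufficiently fine mollification $z_\e$ attains its maximum at a point of this
set, and $Az_\e>0$ at that point by \eqref{eq:A}. But $Az_\e=(Az)_\e\le0$ there.
\end{proof}

Below, $C^\theta$ with $\theta>0$ denotes the H\"older--Zygmund class.

\begin{lemma}[Estimates]
\label{lem:est}
Let $U'\Subset U$ be bounded open intervals, $\|z\|_*<\infty$ and $Az\in L^p(U)$.
\begin{enumerate}
\item[(a)] One has
$\|z\|_{C^{\alpha-1/p}(U')}\le C\bigl(\|Az\|_{L^p(U)}+\|z\|_*\bigr)$.
If $Az\in C^\theta_{loc}(U)$, then $z\in C^{\theta+\alpha}_{loc}(U)$.
\item[(b)] If $z$ is bounded and continuous on $\R$, then
$\sup|z|\le\sup_{\R\setminus U}|z|+C\|Az\|_{L^p(U)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The symbol of $A$ is $\gamma_1(i\xi)^\alpha+\gamma_2(-i\xi)^\alpha$, whose real part
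is $(\gamma_1+\gamma_2)\cos(\pi\alpha/2)|\xi|^\alpha$. Its reciprocal is therefore
locally integrable and homogeneous of degree $-\alpha$. Hence $A$ has a fundamental
solution
\begin{equation}
\label{eq:G}
G(t)=c_\pm|t|^{\alpha-1}\quad\text{for }\pm t>0 .
\end{equation}
Let $\chi$ be a smooth cutoff with small support, equal to $1$ near $0$. Then
$A(\chi G)=\delta_0+S$, where $S=-A((1-\chi)G)$ is smooth. Outside the support of
$\chi$ we have $S=-\kappa*(\chi G)$, so $S$ and its derivatives are
$O(|t|^{-1-\alpha})$. Thus
$$
z=(\chi G)*Az-S*z ,
$$
and every derivative of the last term is locally bounded by $C\|z\|_*$. The Fourier
transform of $\chi G$ is a symbol of order $-\alpha$. Convolution with $\chi G$
therefore maps $L^p$ to $C^{\alpha-1/p}$ and $C^\theta$ to $C^{\theta+\alpha}$,
which proves (a).

For (b), let $g=G*(\one_UAz)$. Since $\alpha p>1$, this function is continuous and
$|g|\le C\|Az\|_{L^p(U)}$. Moreover, $A(z-g)=0$ in $U$. It remains to apply
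Lemma~\ref{lem:comp} to $(z-g)\cdot\nu-\sup_{\R\setminus U}|z-g|$ for unit vectors
$\nu$.
\end{proof}

The next property is known as antilocality \cite{Riesz,Ishikawa}.

\begin{lemma}[Antilocality]
\label{lem:anti}
Let $\|y\|_*<\infty$ and $y=0$ on an open interval $U$. Then $Ay$ is real analytic
in $U$. If its zeros accumulate in $U$, then $y=0$ a.e.\ to the left of $U$. If in
addition $\gamma_2>0$, then $y=0$ a.e.\ on $\R$.
\end{lemma}

\begin{proof}
In $U$ we have $Ay=-\kappa*y$, which is analytic. Assume that $0\in U$. For small
$t$,
$$
Ay(t)=-\int y(s)\kappa(-s)(1-t/s)^{-1-\alpha}\,ds .
$$
If this vanishes identically, then $\int y(s)\kappa(-s)s^{-n}ds=0$ for all $n\ge0$.
The image of the finite measure $y(s)\kappa(-s)\,ds$ under $s\mapsto1/s$ has compact
support and zero moments, so it is zero.
\end{proof}

In the rest of this section, $I^\alpha$ and $D^\alpha$ are the left
Riemann--Liouville operators with initial point $0$, and $g[\tau_1,\dots,\tau_m]$
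denotes a divided difference. Recall that
$g[\tau_1,\dots,\tau_m]=g^{(m-1)}(\xi)/(m-1)!$ for some $\xi$ in the convex hull of
the nodes.

\begin{lemma}
\label{lem:sign}
Let $0<\tau_1<\dots<\tau_m$, $\omega(t)=\prod_{j=1}^m(t-\tau_j)$ and
$$
\Phi(s)=\sum_{j:\,\tau_j>s}\frac{\tau_j^\alpha(\tau_j-s)^{-1-\alpha}}{\omega'(\tau_j)} .
$$
Then $\Phi(s)\omega(s)<0$ for all $s\in(0,\tau_m)$ other than the nodes.
\end{lemma}

\begin{proof}
Let $i$ be the number of nodes smaller than $s$. Then
$\Phi(s)=g[\tau_{i+1},\dots,\tau_m]$, where
$$
g(t)=t^\alpha(t-s)^{-1-\alpha}\prod_{l=1}^i(t-\tau_l)^{-1},\qquad t>s .
$$
We have $g'=-fg$ with
$$
f(t)=\frac1{t-s}+\alpha\Bigl(\frac1{t-s}-\frac1t\Bigr)+\sum_{l=1}^i\frac1{t-\tau_l},
$$
and $(-1)^nf^{(n)}>0$ for all $n\ge0$. By Leibniz's rule and induction,
$(-1)^ng^{(n)}>0$ for all $n\ge0$. So $\Phi(s)$ has the sign $(-1)^{m-i-1}$, while
$\omega(s)$ has the sign $(-1)^{m-i}$.
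\end{proof}

Suppose that $|P'|\le K$ whenever $P$ lies in a band of width $2\delta$. Then each
crossing of the band takes time at least $2\delta/K$. For a fractional derivative
this argument is not available, because the memory of large values outside the band
can drive $P$ through it. Nevertheless, the number of crossings remains bounded.

\begin{theorem}[Crossing inequality]
\label{thm:cross}
Let $P(t)=\lambda t^{\alpha-1}+I^\alpha Q(t)$ on $(0,\ell)$, with $\lambda\in\R$ and
real-valued $Q\in L^p(0,\ell)$. Suppose that $|Q|\le K$ a.e.\ on the set
$\{|P-\mu|<\delta\}$, where $\mu\in\R$ and $\delta>0$. If $0<t_0<\dots<t_n<\ell$ and
the values $P(t_i)$ are alternately $\le\mu-\delta$ and $\ge\mu+\delta$, then
$$
n\le2+C\,\ell\,(K/\delta)^{1/\alpha},
$$
where $C$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
The set $\Omega=\{|P-\mu|<\delta\}$ is open. The function
$F=I^\alpha(\one_\Omega Q)$ is $\alpha$-H\"older with constant
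$2K/\Gamma(1+\alpha)$. By Jackson's theorem, its uniform distance from the
polynomials of degree at most $N$ is bounded by $CK(\ell/N)^\alpha$. So there are an
integer $N\le1+C\ell(K/\delta)^{1/\alpha}$ and a polynomial $H$ of degree at most
$N$ such that $|H-F+\mu|<\delta$ on $[0,\ell]$. Adding a small constant, we may
assume that $H(0)\ne0$. Define
$$
Z=P-F+H=\lambda t^{\alpha-1}+I^\alpha\bigl((1-\one_\Omega)Q\bigr)+H .
$$
Since $|Z-(P-\mu)|<\delta$, the numbers $Z(t_i)$ alternate strictly in sign, and all
zeros of $Z$ lie in $\Omega$. In $\Omega$, the function $Z$ is real analytic and
$$
D^\alpha Z(t)=D^\alpha H(t)=t^{-\alpha}q(t),
$$
where $q$ is a polynomial of degree at most $N$.

As $t\to0$, either $|Z(t)|\to\infty$ or $Z(t)\to H(0)$. So $Z$ has no zeros near
$0$. Its zeros do not accumulate in $(0,\ell)$ either, since $Z$ would vanish on a
neighborhood of the smallest accumulation point. The points where $Z$ changes sign
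thus form a sequence $\tau_1<\tau_2<\cdots$ with at least $n$ terms.

Suppose that $n\ge m:=N+2$. Since $Z$ is smooth near $\tau_j$ and $Z(\tau_j)=0$,
formula \eqref{eq:A} gives
$$
q(\tau_j)=-c_\alpha\tau_j^\alpha\int_0^{\tau_j}Z(s)(\tau_j-s)^{-1-\alpha}\,ds ,
$$
with an absolutely convergent integral. In the notation of Lemma~\ref{lem:sign},
$$
0=q[\tau_1,\dots,\tau_m]=\sum_{j=1}^m\frac{q(\tau_j)}{\omega'(\tau_j)}
=-c_\alpha\int_0^{\tau_m}Z(s)\Phi(s)\,ds .
$$
On $(0,\tau_m)$, the functions $Z$ and $\omega$ change sign at the same points. By
Lemma~\ref{lem:sign}, $Z\Phi$ has a fixed strict sign outside a finite set. This is
a contradiction, so $n\le N+1$.
\end{proof}

The last lemma of this section will control the memory of the large values.

\begin{lemma}
\label{lem:tail}
Let $U=(c,c')$ with $c>0$. Let $W_k\in L^1(0,c)$ be functions with at most $N$
changes of sign, and put
$$
h_k(t)=\int_0^cW_k(s)(t-s)^{-1-\alpha}\,ds .
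$$
If $(h_k)$ is bounded in $\mathcal D'(U)$, then it is bounded in $C^\infty(U)$.
\end{lemma}

\begin{proof}
Choose $\sigma_1,\dots,\sigma_N\in[0,c]$, depending on $k$ and possibly repeated,
such that $W_k(s)\prod_i(s-\sigma_i)$ has one sign. Replacing $W_k$ by $-W_k$ if
necessary, we may assume that $d\nu_k=W_k(s)\prod_i(s-\sigma_i)\,ds$ is a
nonnegative measure. Newton's interpolation formula for
$\phi_t(s)=(t-s)^{-1-\alpha}$ gives
\begin{equation}
\label{eq:newton}
h_k(t)=\sum_{j=1}^Na_{k,j}\,\phi_t[\sigma_1,\dots,\sigma_j]
+\int\phi_t[\sigma_1,\dots,\sigma_N,s]\,d\nu_k(s),
\end{equation}
with numbers $a_{k,j}$ independent of $t$. As elements of $C^\infty(U)$, these
divided differences depend continuously on the nodes. It therefore suffices to bound
$B_k=\sum_j|a_{k,j}|+\nu_k([0,c])$.

Suppose that $B_k\to\infty$ along a subsequence. Divide \eqref{eq:newton} by $B_k$
and pass to a limit. We obtain a function $h$ of the same form, with
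$\sum_j|a_j|+\nu([0,c])=1$, that vanishes on $U$. By analyticity, $h=0$ on
$(c,\infty)$. As $t\to\infty$, a divided difference of $\phi_t$ on $j$ nodes in
$[0,c]$ equals $(C_j+o(1))t^{-\alpha-j}$, uniformly in the nodes, with $C_j>0$. It
follows successively that $a_1=0,\dots,a_N=0$ and $\nu=0$, a contradiction.
\end{proof}

\section{Scalar variational problems with a one-sided derivative}
\label{sec:pos}

Without upper growth conditions, we cannot assume that a minimizer satisfies the
Euler--Lagrange equation. As Clarke and Vinter \cite{CV} did for ordinary
derivatives, we pass to auxiliary Lagrangians of controlled growth. We then apply
Theorem~\ref{thm:cross} to their Euler--Lagrange equations.

\begin{theorem}[Partial regularity]
\label{thm:pos}
Let $d=1$ and $\gamma_2=0$, let $L$ be regular, and let $\bar x$ be a local
minimizer of \eqref{eq:J}. Then there is a closed set $\Sigma\subset[a,b]$ of
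measure zero such that $\bar x$ and $A\bar x$ are of class $C^\infty$ on
$[a,b]\setminus\Sigma$.
\end{theorem}

\begin{proof}
We may take $\gamma_1=1$. Write $\bar v=A\bar x$ and let $\rho$ be as in the
definition of a local minimizer. All estimates on $L$ below refer to the compact
tube $\{(t,x):|x-\bar x(t)|\le\rho\}$. By convexity,
$vL_v(t,x,v)\ge L(t,x,v)-L(t,x,0)$. Hence $L_v\to\pm\infty$ as $v\to\pm\infty$,
uniformly on the tube.

\emph{Step 1: approximation.} Let $\pi_k$ be the projection of $\R$ onto $[-k,k]$,
and set
\begin{align*}
\hat L^k(t,x,v)&=L(t,x,\pi_kv)+L_v(t,x,\pi_kv)(v-\pi_kv),\\
L^k(t,x,v)&=\hat L^k(t,x,v)+|v-\pi_kv|^p+|x-\bar x(t)|^2 .
\end{align*}
Both functions are convex in $v$ and of class $C^1$ in $(x,v)$, and $\hat L^k$
increases to $L$ as $k\to\infty$. For large $k$ we have
$\hat L^k(t,x,v)\ge L(t,x,\pi_kv)$. Thus $L^k\ge c'|v|^p-C$, with constants
independent of $k$. Let $\J_k$ be the functional with Lagrangian $L^k$. By the
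direct method, it has a minimizer $x_k$ in
$\{x\in X_{\bar x}:\|x-\bar x\|_\infty\le\rho\}$. Put $v_k=Ax_k$. Since
$$
\J_k(x_k)\le\J_k(\bar x)\le\J(\bar x)+o(1),
$$
the sequence $(v_k)$ is bounded in $L^p$. Along a subsequence, $x_k\to x$ uniformly
and $v_k\rightharpoonup Ax$. For fixed $j$, lower semicontinuity gives
$$
\int_a^b\bigl(\hat L^j(t,x,Ax)+|x-\bar x|^2\bigr)\,dt
\le\liminf_k\J_k(x_k)\le\J(\bar x).
$$
Letting $j\to\infty$, we get $\J(x)+\|x-\bar x\|_{L^2}^2\le\J(\bar x)$. Hence
$x=\bar x$, and the constraint $\|x_k-\bar x\|_\infty\le\rho$ is inactive for large
$k$.

\emph{Step 2: the Euler--Lagrange equation.} Let $\ell=b-a$. With $t=b-s$, define
$$
P_k(s)=L^k_v(t,x_k(t),v_k(t)),\qquad Q_k(s)=-L^k_x(t,x_k(t),v_k(t)),
\qquad 0<s<\ell .
$$
We have $|L^k_v|\le C_k(1+|v|^{p-1})$ and $|L^k_x|\le C_k(1+|v|)$. So $Q_k\in L^p$,
and $\J_k$ can be differentiated in every direction ${_aI_t^\alpha}f$ with
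$f\in L^p$. The derivative at $x_k$ vanishes whenever
$\int_a^b(b-t)^{\alpha-1}f(t)\,dt=0$. By Fubini's theorem, there is
$\lambda_k\in\R$ such that
$$
P_k(s)=\lambda_ks^{\alpha-1}+I^\alpha Q_k(s)\quad\text{a.e.}
$$
We use this continuous representative of $P_k$.

Fix $M\in\mathbb N$ and choose $r$ such that $|L_v|>2M$ for $|v|\ge r$. If
$k\ge r$, then also $|L^k_v|>2M$ for $|v|\ge r$. Consequently, for $k\ge r$,
\begin{equation}
\label{eq:band}
|v_k|<r\quad\text{and}\quad|Q_k|\le K_M\qquad\text{a.e.\ where }|P_k|\le2M,
\end{equation}
with $K_M$ independent of $k$. Conversely, given any $r'$, we have $|L^k_v|\le M$
for $|v|\le r'\le k$ once $M$ is large. By Chebyshev's inequality for $v_k$,
$$
\e_M:=\limsup_{k\to\infty}\bigl|\{|P_k|>M\}\bigr|\longrightarrow0
\quad\text{as }M\to\infty .
$$

\emph{Step 3: the singular set.} Consider the components of the open set
$\{|P_k|>M\}$ that contain a point where $|P_k|>2M$. Apply Theorem~\ref{thm:cross}
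to the bands $(M,2M)$ and $(-2M,-M)$, using \eqref{eq:band}. It shows that, for
large $k$, the number of these components is at most a constant $N_M$. After passing
to a diagonal subsequence, for each $M$ their number is eventually constant and
their endpoints converge. Let $\Sigma_M$ be the union of the closed limit intervals.
Then $|\Sigma_M|\le\e_M$, and
$$
\Sigma'=\{0,\ell\}\cup\bigcap_M\Sigma_M
$$
is a closed null set. We take $\Sigma=b-\Sigma'$.

\emph{Step 4: smoothness.} Every point of $[0,\ell]\setminus\Sigma'$ lies in an
interval $U=(c,c')\Subset(0,\ell)\setminus\Sigma_M$ for some $M$. For large $k$, we
have $|P_k|\le2M$ on $U$. Put $T_k=\pi_{2M}P_k$ and $W_k=P_k-T_k$, both extended by
zero. Then $W_k$ vanishes on $U$ and changes sign at most $N_M$ times. Since
$D^\alpha P_k=Q_k$,
$$
D^\alpha T_k=Q_k+c_\alpha h_k\quad\text{in }U,
$$
with $h_k$ as in Lemma~\ref{lem:tail}. The functions $T_k$ are uniformly bounded on
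$\R$, and the $Q_k$ are uniformly bounded on $U$. So $(h_k)$ is bounded in
$\mathcal D'(U)$, and therefore in $C^\infty(U)$. By Lemma~\ref{lem:est}(a), along a
subsequence, $T_k\to T$ weakly-$*$ in $L^\infty(\R)$ and locally uniformly in $U$,
while $h_k\to h$ in $C^\infty(U)$.

Let $V(t,x,\cdot)$ be the inverse of $L_v(t,x,\cdot)$. The function $V$ is smooth
because $L_{vv}>0$. By \eqref{eq:band}, $v_k(t)=V(t,x_k(t),T_k(s))$ for a.e.\
$s=b-t\in U$. Passing to the limit, we obtain for these $s$ and $t$
$$
A\bar x(t)=\bar v(t)=V\bigl(t,\bar x(t),T(s)\bigr),\qquad
D^\alpha T(s)=-L_x\bigl(t,\bar x(t),\bar v(t)\bigr)+c_\alpha h(s).
$$
If $\bar x$ and $T$ are locally of class $C^\theta$, so are both right-hand sides.
By Lemma~\ref{lem:est}(a), $\bar x$ and $T$ are then locally of class
$C^{\theta+\alpha}$. Starting from $\theta=\alpha-1/p$, we conclude that $\bar x$
and $\bar v$ are smooth on $b-U$.
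\end{proof}

\begin{remark}
Suppose that the terminal time and state are free and that a terminal cost is
present, as in \cite{TAT2}. A minimizer of such a problem also minimizes the
integral for its own terminal time and state. So, for $d=1$ and $\gamma_2=0$,
Theorem~\ref{thm:pos} applies to it up to the terminal time.
\end{remark}

\section{Variational problems with a two-sided derivative or several unknowns}
\label{sec:neg}

Until the end of the proof of Theorem~\ref{thm:neg}, we assume that $\gamma_2>0$ or
$d\ge2$.

We build the Lagrangian around a prescribed function $\bar x$. As in the examples of
Mani\`a \cite{Mania} and Davie \cite{Davie}, large derivatives are made expensive
away from the graph of $\bar x$. The new point is to choose $A\bar x$ near one time
$t_0$ so that a competitor $x$ of moderate energy must satisfy both $x=\bar x$ and
$Ax=A\bar x$ near $t_0$. Antilocality then determines $x$ far from $t_0$.

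\begin{lemma}
\label{lem:plateau}
Let $U$ be an open interval, $t_0\in U$ and $m,\Lambda>0$. There are $\e>0$ and a
neighborhood $U'$ of $t_0$ with the following property. If $z$ is real-valued,
$\|z\|_*\le\e$, $\|Az\|_{L^p(U)}\le\Lambda$ and
$$
Az\le-m\one_{\{z\ne0\}}\quad\text{a.e.\ in }U,
$$
then $z=0$ on $U'$.
\end{lemma}

\begin{proof}
Let $t_0=0$ and $U_j=(-jr,jr)$, where $U_7\subset U$. We write $o(1)$ for quantities
that tend to zero with $\e$, uniformly in $z$. By Lemma~\ref{lem:est}(a), $z$ is
bounded in a H\"older norm on $U_6$. Since it is small in $L^1(U_6)$, we get
$\sup_{U_6}|z|=o(1)$. Let $\chi_j\in C_c^\infty(U_{j+1})$ satisfy $0\le\chi_j\le1$,
with $\chi_j=1$ near $\overline{U_j}$. By \eqref{eq:A}, $A(\chi_jz)=Az+o(1)$
uniformly on $U_j$.

We first show that $z\le0$ on $U_4$. Take a smooth $\psi$ with $0\le\psi\le1$,
$\psi=0$ on $U_4$ and $\psi=1$ outside $U_5$. The function
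$\chi_5z-(\sup|\chi_5z|)\psi$ is nonpositive outside $\Omega=U_5\cap\{z>0\}$. In
$\Omega$, its image under $A$ is at most $-m+o(1)$. For small $\e$, the claim follows
from Lemma~\ref{lem:comp}.

Thus $\zeta=-\chi_3z$ is nonnegative on $\R$, and
$$
A\zeta\ge m\one_{\{\zeta>0\}}-o(1)\quad\text{a.e.\ in }U_3 .
$$
Choose $\varphi\in C_c^\infty(-1,1)$ and $c_0>0$ such that
$$
\varphi(0)>0,\qquad A\varphi\le m/2\ \text{ on }\R,\qquad
A\varphi\le-c_0\ \text{ on }[0,1].
$$
To obtain $\varphi$, start with a nonnegative bump supported in $(-1,0)$, whose image
under $A$ is negative on $[0,1]$ because $\gamma_1>0$. Then add a small bump centered
at $0$ and multiply by a small constant.

Suppose that $\zeta(t_1)>0$ for some $t_1\in U_1$. Let $q\le2r$ be maximal such that
$\zeta>0$ on $[t_1,q)$, and put $l=\min(q-t_1,r)$. For small $\e$, the function
$\varphi_l(t)=l^\alpha\varphi((t-q)/l)$ satisfies $A\varphi_l\le A\zeta$ on
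$(q-l,q+l)\subset U_3$. Lemma~\ref{lem:comp} gives
$\zeta(q)\ge l^\alpha\varphi(0)>0$. By maximality, $q=2r$, and so $l=r$. This
contradicts $\zeta=o(1)$. Hence $z=0$ on $U_1$.
\end{proof}

\begin{definition}[Rigid points]
Let $w\in L^p_{loc}(\R)$ be real-valued and nonzero a.e. A real function $y$ with
$\|y\|_*<\infty$ is \emph{subordinate} to $w$ on an open interval $U$ if $Ay$ is a
function on $U$ and
$$
\tfrac12\one_{\{y\ne0\}}\le-\frac{Ay}{w}\le2\quad\text{a.e.\ in }U .
$$
A point $t_0$ is \emph{rigid} for $w$ if, for every open interval $U\ni t_0$, there
are $\e>0$ and a neighborhood $U'$ of $t_0$ such that every $y$ subordinate to $w$ on
$U$ with $\|y\|_*\le\e$ vanishes on $U'$.
\end{definition}

Subordinate functions are continuous in $U$, by Lemma~\ref{lem:est}. Rigidity is a
local property of $w$ and is invariant under translations. By
Lemma~\ref{lem:plateau}, applied to $y$ or $-y$, every point near which $w$ is
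constant is rigid.

Fix $R$ with $1<R<2^{1/p}$, and define the profile
\begin{equation}
\label{eq:w}
w_0(t)=R^{\,j}e_j\quad\text{for }2^{-j-1}<|t|<2^{-j},\quad j\in\mathbb Z .
\end{equation}
If $d=1$, we take $e_j=(-1)^j$. If $d\ge2$, the vectors $e_j$ alternate between two
orthonormal vectors $e'$ and $e''$. Then $w_0\in L^p_{loc}(\R)$ and
$|w_0(t)|\to\infty$ as $t\to0$.

\begin{lemma}
\label{lem:rigid}
Let $d=1$ and $\gamma_2>0$. The origin is rigid for $w$ in each of the following
cases:
\begin{enumerate}
\item[(i)] $w$ is constant on $(-\infty,0)$ and on $(0,\infty)$, with opposite signs;
\item[(ii)] $w=w_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that a continuous function $z$ supported in $[-1,1]$, with
$Az\in L^p_{loc}(\R)$ and $wAz\le0$ a.e.\ on $\R$, must be zero. Recall that
$Az=-\kappa*z$ outside $[-1,1]$.

In case (i), $|t|^{1+\alpha}Az(t)$ tends to $-c_\alpha\gamma_1\int z$ as
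$t\to+\infty$, and to $-c_\alpha\gamma_2\int z$ as $t\to-\infty$. One of these limits
is nonnegative and the other is nonpositive. Since $\gamma_1\gamma_2>0$, we get
$\int z=0$. It follows that $Az=O(|t|^{-2-\alpha})$ at infinity, so $tAz(t)$ is
integrable. It also follows that the Fourier transform of $Az$ is
$O(|\xi|^{1+\alpha})$ at $0$, so $\int tAz(t)\,dt=0$. The integrand has one sign.
Therefore $Az=0$, and $z=0$.

In case (ii), $Az$ is continuous on $(1,\infty)$. It thus vanishes at the points
$2^j$, $j\ge1$, where $w$ changes sign. The function
$$
t^{1+\alpha}Az(t)=-c_\alpha\gamma_1\int z(s)(1-s/t)^{-1-\alpha}\,ds
$$
is analytic in $1/t$ near $0$. So all moments of $z$ vanish, and again $z=0$.

\emph{Step 2.} We apply the following argument first to (i) and then to (ii). We have
$w(t/2)=\mu w(t)$, with $\mu=1$ in case (i) and $\mu=-R$ in case (ii). Every point
$t\ne0$ is rigid. In case (i) this follows from Lemma~\ref{lem:plateau}, and in case
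(ii) it follows from that lemma and case (i). A finite covering gives:
\begin{itemize}
\item[$(*)$] For each open interval $U$ and each compact set
$K\subset U\setminus\{0\}$, there is $\e>0$ such that every $y$ subordinate to $w$ on
$U$ with $\|y\|_*\le\e$ vanishes on $K$.
\end{itemize}

Suppose that the origin is not rigid. Then there are an open interval
$U\supset[-r,r]$ and functions $y_n$ subordinate to $w$ on $U$, such that
$\|y_n\|_*\to0$ and $y_n\not\equiv0$ on $[-r,r]$. Let $j_n$ be the largest integer for
which $y_n=0$ on $\{2^{-j_n}\le|t|\le r\}$. It is finite by continuity, and
$j_n\to\infty$ by $(*)$. Put
$$
\rho_n=2^{-j_n},\qquad Y_n(s)=\mu^{-j_n}\rho_n^{-\alpha}\,y_n(\rho_ns).
$$
Since $w(\rho_ns)=\mu^{j_n}w(s)$, the function $Y_n$ is subordinate to $w$ on
$U/\rho_n$. Write $Y_n=z_n+f_n$, where $z_n$ is continuous and supported in $[-1,1]$,
and $f_n$ is supported in $\{|s|\ge r/\rho_n\}$. As $|\mu|\ge1$,
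$$
\int|f_n(s)|\,|s|^{-1-\alpha}\,ds
=|\mu|^{-j_n}\int_{|t|\ge r}|y_n(t)|\,|t|^{-1-\alpha}\,dt\longrightarrow0 .
$$
Thus $\|f_n\|_*\to0$ and $Af_n\to0$ locally uniformly. On each bounded interval, it
follows that $|Az_n|\le2|w|+o(1)$. By Lemma~\ref{lem:est}(b) and then (a), a
subsequence of $(z_n)$ converges uniformly. Its limit satisfies the hypotheses of
Step~1, so it is zero.

Hence $\|Y_n\|_*\to0$ along this subsequence. By $(*)$ on the interval $(-2,2)$, we
get $Y_n=0$ on $\{1/2\le|s|\le1\}$ for large $n$. This contradicts the maximality of
$j_n$.
\end{proof}

For $M>0$ and $\nu\in\R^d$, let $K_M(\nu)$ be the convex hull of $\nu$ and the closed
ball of radius $M$ about the origin.

\begin{lemma}
\label{lem:isol}
Let $\bar v\in L^p(a,b)$ and $t_0\in(a,b)$, and suppose that
\begin{equation}
\label{eq:profile}
\bar v-w_0(\cdot-t_0)\quad\text{is essentially bounded near }t_0 .
\end{equation}
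Let $M>0$, and let $U\subset(a,b)$ be an open interval containing $t_0$. There are
$\e>0$ and $b'>t_0$, with $b'=+\infty$ if $\gamma_2>0$, such that the following holds.
If $\|y\|_*\le\e$, $Ay\in L^p(U)$, and $v=\bar v+Ay$ satisfies
\begin{equation}
\label{eq:constr}
v\in K_M(\bar v)\ \text{ a.e.\ in }U,\qquad
|v|\le M\ \text{ a.e.\ in }U\cap\{y\ne0\},
\end{equation}
then $y=0$ a.e.\ on $(-\infty,b')$.
\end{lemma}

\begin{proof}
Let $t_0=0$. At almost every point of $U$, we can write
$v=(1-\theta)\bar v+\theta v'$ with $\theta\in[0,1]$ and $|v'|\le M$, and with
$\theta=1$ if $y\ne0$. Since $|w_0|\to\infty$ at $0$, there is a bounded interval
around $0$, independent of $y$, on which $|w_0|\ge1$ and
\begin{equation}
\label{eq:cone}
-Ay=\theta(w_0+\varrho),\qquad|\varrho|\le|w_0|/4 .
\end{equation}

We claim that, for small $\e$, the function $y$ vanishes on a fixed neighborhood of
$0$. If $d=1$, then \eqref{eq:cone} shows that $y$ is subordinate to $w_0$, and
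Lemma~\ref{lem:rigid} applies. If $d\ge2$, put $z=y\cdot(e'+e'')$. By
\eqref{eq:cone},
$$
|Az|\le2|w_0|,\qquad Az\le-\tfrac12\one_{\{y\ne0\}}\le-\tfrac12\one_{\{z\ne0\}} .
$$
Lemma~\ref{lem:plateau} gives $z=0$ on a fixed neighborhood of $0$. On a smaller one,
\eqref{eq:A} gives $|Az|\le C\e<1/2$, and so $y=0$ there.

In both cases, $Ay$ is analytic near $0$. For large $j$ and $2^{-j-1}<t<2^{-j}$, the
vector $-Ay(t)$ lies in the closed cone generated by the ball of radius $1/4$ about
$e_j$. Two consecutive cones meet only at the origin. Hence $Ay(2^{-j})=0$ for all
large $j$, and Lemma~\ref{lem:anti} completes the proof.
\end{proof}

The conditions \eqref{eq:constr} are automatically satisfied where $|v|\le M$. For this
reason, a single smooth Lagrangian can enforce them with increasing accuracy as
$M\to\infty$.

\begin{theorem}[Prescribed minimizers]
\label{thm:neg}
Suppose that $\gamma_2>0$ or $d\ge2$. Let $u\in X$, let $J\Subset(a,b)$ be a nonempty
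open interval, and let $N>0$. There are $\bar x\in X$, equal to $u$ outside $J$, and a
regular Lagrangian $L$ with $\J(\bar x)<\infty$, such that every $x\in X_u$ with
$\J(x)\le\J(\bar x)+N$ satisfies
$$
x=\bar x\ \text{ on }[a,b]\quad\text{if }\gamma_2>0,\qquad\qquad
x=u\ \text{ on }[a,\inf J]\quad\text{if }\gamma_2=0 .
$$
One can require, in addition, either that $L(t,x,v)=(1+|v|^2)^{p/2}$ for all
$t\notin J$, or that $L$ be real analytic.
\end{theorem}

\begin{proof}
\emph{Step 1: the function $\bar x$.} Take $t_0\in J$ and $\chi\in C_c^\infty(J)$ with
$0\le\chi\le1$ and $\chi=1$ on an open interval $J_0\ni t_0$. With $G$ as in
\eqref{eq:G}, put
$$
g=G*\bigl(\one_Jw_0(\cdot-t_0)\bigr),\qquad\bar x=u+\chi(g-u).
$$
The function $g$ is bounded and continuous. For bounded $f$, the commutator
$$
A(\chi f)(t)-\chi(t)Af(t)=\int\bigl(\chi(t)-\chi(s)\bigr)f(s)\kappa(t-s)\,ds
$$
is bounded, since $\alpha<1$. So $\bar v=A\bar x$ differs from
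$(1-\chi)Au+\chi w_0(\cdot-t_0)$ by a bounded function. Therefore $\bar x\in X$ and
\eqref{eq:profile} holds. The construction of $L$ uses only these two properties of
$\bar x$.

\emph{Step 2: compactness.} Let $L_0(v)=(1+|v|^2)^{p/2}$, and set
$$
E=\int_a^bL_0(\bar v)\,dt+2+N,\qquad
\K_0=\bigl\{x\in X_{\bar x}:\|Ax\|^p_{L^p(a,b)}\le E\bigr\}.
$$
By Lemma~\ref{lem:est}, $\K_0$ is uniformly bounded on $\R$ and locally equicontinuous
in $(a,b)$. So every sequence in $\K_0$ has a subsequence $(x_j)$ that converges to a
bounded function $x$, both in $\|\cdot\|_*$ and locally uniformly in $(a,b)$, with
$Ax_j\rightharpoonup Ax$ in $L^p(a,b)$. We do not need the limit to be continuous at
$a$ or $b$.

\emph{Step 3: penalties.} Choose smooth functions $\xi_j,\nu_j$ with
$\max_{[a,b]}|\xi_j-\bar x|\le j^{-2}$ and $\|\nu_j-\bar v\|_{L^1(a,b)}\le j^{-2}$. Let
$\eta:[0,\infty)\to[0,1]$ be smooth, with $\eta=0$ on $[0,1]$ and $\eta=1$ on
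$[2,\infty)$. For $j,k\ge1$, consider
\begin{align*}
\psi_{0,j}(t,x,v)&=j\chi(t)\Bigl(|x-\xi_j(t)|+|v-\nu_j(t)|\Bigr),\\
\psi_{k,j}(t,x,v)&=j\chi(t)\Bigl(\dist\bigl(v,K_k(\nu_j(t))\bigr)
+\eta\bigl(j^2|x-\xi_j(t)|\bigr)\,(|v|-k)_+\Bigr).
\end{align*}
The functions $v\mapsto|v|$, $v\mapsto(|v|-k)_+$ and $(v,\nu)\mapsto\dist(v,K_k(\nu))$
are convex in $v$ and $1$-Lipschitz in each variable. We replace the norms in the first
line, and the distance and positive part in the second line, by their mollifications at
scale $j^{-2}$. We keep the same notation. This changes $\psi_{k,j}$ by $O(1/j)$,
uniformly. Each $\psi_{k,j}$ is now smooth, nonnegative and convex in $v$. For $k\ge1$,
it vanishes when $|v|\le k-1$.

Let $\Psi_{k,j}(x)=\int_a^b\psi_{k,j}(t,x,Ax)\,dt$. By the choice of $\xi_j$ and
$\nu_j$, we have $\Psi_{k,j}(\bar x)=O(1/j)$.

Fix $k$. Suppose that $x_j\in\K_0$ and $\Psi_{k,j}(x_j)\le E$ along a sequence
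$j\to\infty$, and that $x_j\to x$ as in Step~2. Put $y=x-\bar x$. We claim that
\begin{equation}
\label{eq:limit}
\begin{cases}
y=Ay=0\text{ on }J_0&\text{if }k=0,\\
\text{\eqref{eq:constr} holds on $J_0$ with $M=k$}&\text{if }k\ge1 .
\end{cases}
\end{equation}
For $k=0$ this is immediate. For $k\ge1$, we have
$\int_{J_0}\dist(Ax_j,K_k(\bar v))\,dt=O(1/j)$. Moreover, on a compact set
$B\subset J_0\cap\{y\ne0\}$, the factor $\eta$ equals $1$ for large $j$. Hence
$\int_B(|Ax_j|-k)_+\,dt=O(1/j)$. Both integrals are convex continuous functionals of
$Ax_j\in L^p$, so they are weakly lower semicontinuous. This proves \eqref{eq:limit}.

\emph{Step 4: induction.} Put $b_1=+\infty$ if $\gamma_2>0$, and $b_1=\sup J_0$
otherwise. Given $b_k>t_0$, apply Lemma~\ref{lem:isol} with $M=k$ and
$U=J_0\cap(-\infty,b_k)$. It provides $\e_k$ and $b'$, and we may assume that
$\e_k\le1/k$. Set $b_{k+1}=\min(b_k,b')$ and
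$$
\K_k=\bigl\{x\in\K_0:\ \|(x-\bar x)\one_{(-\infty,b_k)}\|_*\le\e_k\bigr\},\qquad k\ge1 .
$$
We claim that, for every $k\ge0$ and all sufficiently large $j$,
\begin{equation}
\label{eq:step}
x\in\K_k\ \text{ and }\ \Psi_{k,j}(x)\le E\quad\Longrightarrow\quad x\in\K_{k+1}.
\end{equation}
Otherwise, a sequence of counterexamples has a limit $\bar x+y$ that satisfies
\eqref{eq:limit} and $\|y\one_{(-\infty,b_{k+1})}\|_*\ge\e_{k+1}$. If $k=0$, this
contradicts Lemma~\ref{lem:anti}. If $k\ge1$, consider $\tilde y=y\one_{(-\infty,b_k)}$.
Then $\|\tilde y\|_*\le\e_k$. Also $A\tilde y=Ay$ on $(-\infty,b_k)$, because either
$b_k=+\infty$ or $\gamma_2=0$. Lemma~\ref{lem:isol} gives $y=0$ a.e.\ on
$(-\infty,b_{k+1})$, again a contradiction.

For each $k\ge0$, choose $j(k)$ such that \eqref{eq:step} holds and
$\Psi_{k,j(k)}(\bar x)\le2^{-k}$. Define
$$
L(t,x,v)=L_0(v)+\sum_{k=0}^\infty\psi_{k,j(k)}(t,x,v).
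$$
The sum is locally finite, so $L$ is smooth on $\R^{1+2d}$. It is regular, it equals
$L_0$ for $t\notin J$, and $\J(\bar x)+N\le E$. If $x\in X_{\bar x}$ and
$\J(x)\le\J(\bar x)+N$, then $x\in\K_0$ and $\Psi_{k,j(k)}(x)\le E$ for all $k$. By
\eqref{eq:step}, $x$ belongs to every $\K_k$. Since $\e_k\to0$, we get $x=\bar x$ on
$[a,t_0]$, and on all of $[a,b]$ if $\gamma_2>0$.

\emph{Step 5: analyticity.} Construct $L$ with $N+2$ in place of $N$. By Whitney's
approximation theorem \cite{Whitney}, for every positive continuous function $\delta$ on
$\R^{1+2d}$ there is a real analytic $\tilde L$ such that $\tilde L-L$ and its
derivatives of order at most two are bounded pointwise by $\delta$. Take
$\delta\le1/(b-a)$, and so small that $\tilde L_{vv}\ge\frac12L_{vv}$. Then $\tilde L$ is
regular, and its functional differs from $\J$ by at most $1$. So $\tilde L$ has the
required property with the constant $N$.
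\end{proof}

\begin{remark}
The boundary condition at $b$ was used only to bound $|x(b)|$ in Step~2. The same proof
therefore applies when $x(b)$ is free and the terminal cost $|x(b)|^2$ is added to
\eqref{eq:J}.
\end{remark}

\begin{theorem}[Classification]
\label{thm:class}
Let $0<\alpha<1$, $1/\alpha<p<\infty$, $\gamma\in[0,1]^2\setminus\{0\}$ and $d\ge1$. The
following are equivalent:
\begin{enumerate}
\item[(i)] for every regular Lagrangian, every minimizer of \eqref{eq:J} is of class
$C^\infty$ outside a closed null set;
\item[(ii)] for every real analytic regular Lagrangian, every minimizer of \eqref{eq:J}
is differentiable almost everywhere;
\item[(iii)] $d=1$ and $\gamma_1\gamma_2=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By reflection, we may assume that $\gamma_1>0$. Theorem~\ref{thm:pos} shows that (iii)
implies (i), and (i) clearly implies (ii). Suppose that (iii) fails. For
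$\alpha<\theta<1$ and a unit vector $e\in\R^d$, the Weierstrass function
\begin{equation}
\label{eq:weier}
u(t)=e\sum_{n=0}^\infty2^{-n\theta}\cos(2^nt)
\end{equation}
is $\theta$-H\"older and nowhere differentiable \cite{Hardy}. By \eqref{eq:A}, $Au$ is
bounded, so $u\in X$. Take the analytic Lagrangian given by Theorem~\ref{thm:neg}. It has
a minimizer in $X_u$: this is $\bar x$ if $\gamma_2>0$, and one exists by
Remark~\ref{rem:exist} if $\gamma_2=0$. That minimizer equals $u$ on $[a,\inf J]$. So
(ii) fails.
\end{proof}

\section{Examples}
\label{sec:ex}

We give three applications of the construction. In the first, the singular set is the
whole interval. The second shows that restricting the problem to absolutely continuous
functions does not restore regularity. The third concerns the Euler--Lagrange equation.

\begin{example}
Let $d=1$ and $\gamma_1\gamma_2>0$. Let $u$ be the function \eqref{eq:weier}, and take
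$\chi$ and $g$ as in Step~1 of the proof of Theorem~\ref{thm:neg}. Since $Au$ is bounded,
$\bar x=u+\chi g$ belongs to $X$ and $A\bar x$ satisfies \eqref{eq:profile}. By
Steps~2--5, $\bar x$ is the unique minimizer, with its boundary values, for a real
analytic regular Lagrangian. The function $g$ is smooth outside a countable closed set.
Hence $\bar x$ is differentiable at no more than countably many points. The energy of
every $C^1$ competitor exceeds the minimum by more than $N$, where $N$ can be chosen in
advance.
\end{example}

\begin{example}
Let $d=1$ and $\gamma_1\gamma_2>0$. Let $(q_n)$ be dense in $(a,b)$, let
$\alpha-1/p<\theta<\alpha$, and put
$$
u(t)=\sum_{n=1}^\infty2^{-n}(t-q_n)_+^\theta,\qquad t\in[a,b].
$$
By scaling in \eqref{eq:A}, $|Au(t)|\le C\sum_n2^{-n}|t-q_n|^{\theta-\alpha}$, so
$u\in X$. Both $u$ and $g$ are absolutely continuous. For $g$, this follows from
$\|G(\cdot+h)-G\|_{L^1}\le C|h|^\alpha$ and $R<2^\alpha$. The unique minimizer $\bar x$ of
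Theorem~\ref{thm:neg} is therefore absolutely continuous.

Nevertheless, $A\bar x$ is essentially unbounded on every open subinterval of
$(a,b)\setminus\overline J$. Otherwise, Lemma~\ref{lem:est}(a) with a large exponent $p$
would make $u$ H\"older continuous of some order greater than $\theta$ near some $q_n$.
This contradicts $u(q_n+h)-u(q_n)\ge2^{-n}h^\theta$.
\end{example}

\begin{example}
Let $\alpha>1/2$ and $p=2$, and suppose that $\gamma_2>0$ or $d\ge2$. Apply
Theorem~\ref{thm:neg} to the function \eqref{eq:weier}, with $L=1+|v|^2$ for $t\notin J$.
The Euler--Lagrange equation of \cite{TAT2}, with terminal time $b$, reads
$$
L_x+\bigl(\gamma_2\,{_aD_t^\alpha}+\gamma_1\,{_tD_b^\alpha}\bigr)L_v=0 .
$$
Suppose that $L_v$ is integrable along a minimizer $x\in X_u$, and that this equation
holds in the sense of distributions on an open subinterval of $(a,\inf J)$. There,
$L_x=0$ and $L_v=2Ax$. By Lemma~\ref{lem:est}(a) and its reflected version, $Ax$ and $x$
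would be smooth on this subinterval, whereas $x=u$. So the equation holds on no such
subinterval, although the Lagrangian there is quadratic.
\end{example}

\section{Conclusion}
\label{sec:conc}

For the combined Caputo derivative of constant order $\alpha\in(0,1)$, Tonelli's partial
regularity theorem holds exactly for scalar one-sided problems. In that case, the crossing
inequality replaces the locality used in the classical proof. With a second unknown, or
with any positive weight on the second side, minimizers can be prescribed outside an
arbitrarily short interval, even for analytic Lagrangians. For such problems, the
smoothness assumed in the necessary optimality conditions has to be justified by further
hypotheses on $L$. We have not treated unequal left and right orders, variable orders, or
orders greater than one. Our construction also gives no control on the growth of $L$, and
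we do not know whether polynomial growth in $v$ restores partial regularity.

\end{document}
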